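# On the cost of computing shared and multiple information

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper treats three problems that arise in evaluating Magri's measures of shared and multiple information [1]. *Problem one* is the time needed to compute the shared information accurately. *Problem two* is whether an efficient algorithm can estimate either measure up to a factor. *Problem three* is the number of bits by which an efficient estimate of the shared information must miss.

Williams and Beer [2] showed that a measure of the information that several sources share about a target determines a decomposition of their total information. Magri obtained such a measure by minimizing over *descriptors*, which are sequences of coarsenings of the target. Magri reports that the minimization is impractical beyond six target outcomes, and reduces it to binary descriptors. For $m$ outcomes this leaves $(2m-3)!!$ trees. We know of no later algorithm or lower bound for this measure.

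The closest complexity results concern other quantities. The redundancy of Bertschinger et al. [3] is the value of a convex program. Bruno and Vaccaro proved that Wyner's common information [4], the information bottleneck and the privacy funnel [5] are NP-hard to approximate within inverse-polynomial errors. For Magri's measure we obtain bounds that reach errors growing almost as fast as $\log m$.

Our hardness results use the following assumptions.

- **(H1)** $\mathrm P\ne\mathrm{NP}$.
- **(H2)** For some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $2^{O(n^\delta)}$.
- **(H3)** For no $\delta>0$ can satisfiability of CNF formulas $\Phi$, with $n$ variables and *unrestricted* clause width, be decided in time $(2-\delta)^n|\Phi|^{O(1)}$.

We avoid the exponential time hypothesis and its fixed-width strong form, whose refutations were announced in 2026. Assumption (H3), and a strengthening of (H2), are among the hypotheses listed in [6] as not known to be ruled out.

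Section 2 rewrites the measure in terms of trees. For problem one, we compute it within $\varepsilon$ in time $2^m$ times a polynomial in the input size and $1/\varepsilon$. Under (H3), the base 2 in this bound is optimal. For problem two, we show that it is NP-hard to tell whether two sources share nothing or share everything that the weaker source conveys. We also show that deciding whether the multiple information of three variables vanishes is NP-complete. For problem three, we rule out polynomial-time estimates with any constant error under (H1), and with error $c\log m/\log\log m$, for some $c>0$, under (H2). An elementary estimate has error at most $\frac14\log m$, so the last bound is tight up to a factor $O(\log\log m)$.

### 1.1 Notations and conventions

Variables are finite, logarithms are binary, and algorithms are deterministic. The target $Y$ has support $\mathbb Y$, and $m=|\mathbb Y|\ge2$. For $S\subseteq\mathbb Y$ we write $p(S)=P(Y\in S)$, and conditioning on $S$ means conditioning on $Y\in S$. We put $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

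The input of an algorithm is the joint probability table, with rational entries and bit length $|P|$. When we specify two sources by their channels from $Y$, we take them to be conditionally independent given $Y$.

## 2 Descriptors as trees

A descriptor is a deterministic chain $Y=Y^0\to Y^1\to\dots\to Y^L$ with $Y^L$ constant. The shared information of [1] is

$$
I(A_1{:}\dots{:}A_K;Y)=\min_{\text{descriptors}}\ \sum_{\ell=1}^L\sum_{y^\ell}p(y^\ell)\min_k I(A_k;Y^{\ell-1}\mid y^\ell). \tag{1}
$$

The multiple information $I(X_1;\dots;X_N)$ is Equation (1) with sources $X_1,\dots,X_N$ and target $(X_1,\dots,X_N)$.

The blocks of the partitions $Y^\ell$ form a *tree*. Its root is $\mathbb Y$, its leaves are the singletons, and each internal node is *split* into at least two children. Every such tree comes from a descriptor.

For an internal node $S$ with children $S_i$, let $V_S$ be the child containing $Y$. For a set function $f$, put $\partial f(S)=f(S)-\sum_i f(S_i)$. Sums of $\partial f$ telescope along the tree. For a variable $A$, let $\phi_A(S)=p(S)\,I(A;Y\mid S)$. The chain rule gives

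$$
\partial\phi_A(S)=p(S)\,I(A;V_S\mid S). \tag{2}
$$

Equation (1) is therefore the least *cost* of a tree, where

$$
\text{cost}=\sum_{S\text{ internal}}\ \min_k\ \partial\phi_{A_k}(S). \tag{3}
$$

Refining a split never increases the cost, so some binary tree is optimal [1].

Equation (2) shows that $\partial\phi_{(A,B)}\ge\max\{\partial\phi_A,\partial\phi_B\}$. Hence

$$
g_{A,B}\triangleq\phi_A+\phi_B-\phi_{(A,B)}\quad\text{satisfies}\quad\partial g_{A,B}\le\min\{\partial\phi_A,\partial\phi_B\}. \tag{4}
$$

The function $g_{A,B}$ vanishes on singletons. If $A$ and $B$ are conditionally independent given $Y$, then $g_{A,B}(S)=p(S)\,I(A;B\mid S)$. Telescoping gives the elementary bounds

$$
\big(I(X_1;Y)+I(X_2;Y)-\log m\big)^+\ \le\ I(X_1{:}X_2;Y)\ \le\ \min_k I(X_k;Y). \tag{5}
$$

## 3 Addressing problem one

One could try to continue Magri's reduction by finding a smaller family of trees that always contains a minimizer. No such family exists. Every binary tree is the unique minimizer for some distribution with two sources (Corollary 2.1).

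The trees need not be enumerated, however. The best subtree below a node depends only on that node, so the usual dynamic program over subsets applies. For a fixed source, Equation (2) separates into a term for the parent and a term for each child. Each stage of the program is thus a subset convolution, and the algorithm of Björklund et al. [7] gives accuracy $\varepsilon$ in time

$$
2^m\,(|P|/\varepsilon)^{O(1)} \tag{6}
$$

for any number of sources (Theorem 1).

Under (H3), no smaller base can replace 2 in Equation (6), even for two sources and a uniform target (Theorem 3). The reason is that $\phi_{X_1}-\phi_{X_2}$ can be made proportional to any set function that vanishes on sets of size at most one (Theorem 2). We choose this function so that a split favors $X_2$ only if it encodes a satisfying assignment of a given formula.

## 4 Addressing problem two

The shared information lies between $0$ and $\min_k I(X_k;Y)$. At the lower end, the information of the weaker source is entirely unique. At the upper end, it is entirely redundant. Distinguishing

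$$
I(X_1{:}X_2;Y)=0\qquad\text{from}\qquad I(X_1{:}X_2;Y)=\min_k I(X_k;Y)>0
$$

is NP-hard, even when $X_1$ is binary (Theorem 4).

For two variables, the multiple information is Shannon's mutual information. For three, deciding whether $I(X_1;X_2;X_3)=0$ is NP-complete, even when $X_2$ is ternary (Theorem 5).

An estimate within a factor must be zero exactly when the true value is zero. Under (H1), therefore, neither measure can be approximated in polynomial time within any factor.

## 5 Addressing problem three

The gaps produced in Section 4 are small fractions of a bit. They leave open whether one can efficiently estimate the shared information to within, say, one bit.

The interval in Equation (5) has length at most $\frac12\log m$, so its midpoint errs by at most $\frac14\log m$. Corollary 7.1 shows how little this can be improved. For two sources and a uniform target, no polynomial-time algorithm guarantees the following errors.

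| Error in bits | Assumption |
|---|---|
| any constant | (H1) |
| $(\log m)^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1)$ | NP is not contained in quasi-polynomial time |
| $c\log m/\log\log m$, for some $c>0$ | (H2) |

The same bounds hold for the unique and synergistic information, which Equation (1) determines up to Shannon quantities.

The reduction starts from a repeated two-prover game for graph coloring. The target consists of a question to the first prover and a possible answer. If the graph is colorable, permuting the colors partitions $\mathbb Y$ into perfect strategies, and this partition gives a cheap tree. Covering all answers by permuted solutions is an idea that Feige and Kilian [8] brought from zero-knowledge proofs to hardness of approximation.

The converse is harder, because a tree may be deep and unbalanced, and may reveal the question before the answer. We penalize that order by letting one source sometimes output a hash of the target. We then show that any tree can be rebuilt, at small extra cost, to pass through a partition into few cells of bounded size (Theorem 6). If the tree is cheap, one of these cells yields a good strategy for the game (Theorem 7).

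The rebuilding step also shows that the convex program of [3] is no substitute for Equation (1). Its value can be zero when Equation (1) equals $\frac12\log m-O(\log\log m)$ (Corollary 6.1).

## 6 Discussion

The restriction to binary descriptors in [1] is the best possible reduction to a fixed family of trees. Sharing work between trees lowers the exponential part of the running time to $2^m$. Under the stated assumptions, neither a smaller base nor an accurate polynomial-time approximation exists. The multiple information becomes intractable as soon as it goes beyond Shannon's two-variable case.

These are worst-case statements, and the constructions use source alphabets that grow with the instance. Two questions remain open. The first is whether the factor $\log\log m$ in problem three can be removed. It arises because each repetition of the game adds a whole question to the target but only a constant number of bits to the gap. The second is whether large additive errors are also unavoidable for the multiple information. Our proof for problem three uses noisy sources and does not cover that case.

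## A Supplemental information and supporting proofs

### A.1 Derivation of Equation (6)

We use the following result [7]. If $G$ maps the subsets of an $m$-element set to integers in $[-M,M]$, then all the values $\min_{S'\subseteq S}\{G(S')+G(S\setminus S')\}$ can be computed in time $2^m(mM)^{O(1)}$.

**Theorem 1 (Algorithm).** *For $0<\varepsilon\le1$, Equation (1) can be computed within $\varepsilon$ in time $2^m(|P|/\varepsilon)^{O(1)}$.*

*Proof.* Let $\gamma=\varepsilon/(3m)$. Approximate each $\phi_{A_k}(S)$ within $\gamma$ by a multiple $\tilde\phi_k(S)$ of $\gamma$. A binary tree has $m-1$ splits, so its cost changes by at most $\varepsilon$.

Let $F(S)$ be the least rounded cost of a binary tree with root $S$, and let $G_k=F-\tilde\phi_k$. Then $F$ vanishes on singletons, and for $|S|\ge2$,

$$
F(S)=\min_k\Big\{\tilde\phi_k(S)+\min_{\emptyset\ne S'\subsetneq S}\big[G_k(S')+G_k(S\setminus S')\big]\Big\}.
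$$

The values $G_k/\gamma$ are integers of magnitude $(m/\varepsilon)^{O(1)}$. Suppose that $F$ is known on sets of size less than $j$. Give $G_k$ a prohibitively large value on the empty set and on sets of size at least $j$. One convolution for each $k$ then gives $F$ on all sets of size $j$. Repeat for $j=2,\dots,m$. ∎

### A.2 Optimality of Equation (6)

Every set function has a unique expansion $f(S)=\sum_{J\subseteq S}f_J$, which is a multilinear polynomial in the indicators of the elements. Its degree is the largest $|J|$ with $f_J\ne0$. Put $\|f\|=\sum_J|f_J|$.

**Theorem 2 (Prescribing the difference between two sources).** *Let $f$ have degree at most $d$ and satisfy $f(\emptyset)=0$. Let $Y$ be uniform and $M>12^d\|f\|$. There are two sources, whose values are subsets of $\mathbb Y$ of size at most $\max\{d,1\}$, for which every tree has cost*

$$
I(X_1;Y)-\frac1{mM}\sum_{S\text{ internal}}\big(\partial f(S)\big)^+. \tag{7}
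$$

*Proof.* Terms of degree one do not affect $\partial f$, so we discard them. Let $\lambda(x)=x\log x$ and $h_L(S)=\lambda(|L\cap S|)$. For $|J|=j\ge2$,

$$
\sum_{L\subseteq J}(-1)^{|J\setminus L|}h_L(S)=b_j\,\mathbf 1[J\subseteq S],\qquad b_j=\sum_{i=0}^j(-1)^{j-i}\binom ji\lambda(i).
$$

Indeed, if $J\not\subseteq S$, the terms cancel in pairs. By the mean value theorem for finite differences, $b_j=\lambda^{(j)}(\xi)$ for some $\xi\in(0,j)$. Thus

$$
|b_j|\ge (j-2)!/j^{j-1}\ge e^{-j}/j\ge6^{-j}.
$$

It follows that $f=\sum_{2\le|L|\le d}w_Lh_L$, with explicit coefficients satisfying $\sum_L|w_L|\le12^d\|f\|$.

Given $Y=y$, let $X_2$ output each such set $L\ni y$ with probability $w_L^+/M$, and output $\{y\}$ otherwise. Define $X_1$ in the same way using $w_L^-$. Given $Y\in S$ and the output $L$, the target is uniform on $L\cap S$. Therefore

$$
\phi_{X_1}(S)-\phi_{X_2}(S)=p(S)\big[H(Y\mid X_2,S)-H(Y\mid X_1,S)\big]=\frac{f(S)}{mM}.
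$$

Substitute this in Equation (3) and use $\min\{a,b\}=a-(a-b)^+$. ∎

**Corollary 2.1.** *Every binary tree $\mathcal T$ on $\mathbb Y$ is the unique tree of least cost for some pair of sources.*

*Proof.* Put $f(S)=(-1)^{\operatorname{depth}(S)}$ on the internal nodes of $\mathcal T$, and $f=0$ elsewhere. In any tree $\sum\partial f=f(\mathbb Y)=1$, so $\sum(\partial f)^+=\frac12(1+\sum|\partial f|)$.

Suppose that a tree contains $s$ of the non-root internal nodes of $\mathcal T$. The triangle inequality gives $\sum|\partial f|\le1+2s$. Equality holds for $\mathcal T$ because the signs alternate. Every other tree has smaller $s$. ∎

We also use the approximate degree of the OR function [9], in symmetrized form. For $2^{-n}\le\zeta\le1/3$, there is a univariate polynomial $Q$ of degree $O(\sqrt{n\log(1/\zeta)})$ with $|Q(0)-1|\le\zeta$ and $|Q(s)|\le\zeta$ for $s=1,\dots,n$. Linear programming finds such a $Q$ with rational coefficients.

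**Theorem 3 (The base is optimal).** *Suppose that, for some $\delta>0$, the quantity $I(X_1{:}X_2;Y)$ with uniform $Y$ can be computed within $\varepsilon$ in time $(2-\delta)^m(|P|/\varepsilon)^{O(1)}$. Then (H3) is false.*

*Proof.* Let $\Phi$ have $n$ variables and $r\ge1$ clauses, each containing any variable at most once. Fix a small $\eta>0$. If $r>2^{\eta n}$, exhaustive search takes time $|\Phi|^{O(1/\eta)}$. We may thus assume that $r\le2^{\eta n}$ and that $n$ is large.

Take $\zeta=1/(8r)$ and set $v(x)=\sum_CQ(s_C(x))$, where $s_C(x)$ counts the true literals of clause $C$. Then $v(x)$ is within $1/8$ of the number of clauses that $x$ violates.

Let $\mathbb Y=\{1,\dots,n\}\cup\{y_0,y_1\}$. Encode $S\subseteq\mathbb Y$ by its indicators $(x,z_0,z_1)$, and define

$$
f_0(S)=z_0(1-z_1)(2v(x)-1),\qquad f_1(S)=2|S|^3-3m|S|^2,\qquad f=f_0+rf_1.
$$

For a split of $S$ into $S'$ and $S''$,

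$$
\partial f_1(S)=-6\,|S'|\,|S''|\,(m-|S|).
$$

Since $|f_0|\le2r$, we have $\partial f(S)\le0$ whenever $S\ne\mathbb Y$. At the root, $\partial f=(1-z_1)(1-2v(x))$, evaluated at the child containing $y_0$. Hence the maximum of $\sum(\partial f)^+$ over binary trees is at least $3/4$ if $\Phi$ is satisfiable, and is $0$ otherwise.

Apply Theorem 2 with $M=\lceil12^d\|f\|\rceil+1$, where $d$ is the degree of $f$. Round the $w_L$ to dyadic rationals with total error at most $1/(30m^3)$. Since $0\le h_L\le m^2$, this changes $\sum(\partial f)^+$ by at most $1/10$. By Equation (7), computing $I(X_1{:}X_2;Y)$ and $I(X_1;Y)$ within $\varepsilon=1/(10mM)$ decides $\Phi$.

Here $m=n+2$ and $d=O(\sqrt\eta\,n)$. There are at most $\sum_{j\le d}\binom mj$ coefficients $f_J$. Möbius inversion computes each of them and bounds it by $2^d\max|f|$. Consequently $|P|$, $1/\varepsilon$ and the construction time are at most $2^{\theta n}$, where $\theta\to0$ as $\eta\to0$. For small enough $\eta$, the total time $(2-\delta)^n2^{O(\theta n)}$ contradicts (H3). ∎

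### A.3 Entirely unique or entirely shared

An instance of Exact Cover consists of nonempty sets $C_1,\dots,C_n$ with union $E$. It asks whether some subfamily partitions $E$. This problem is NP-complete [10].

**Theorem 4 (The two extremes).** *It is NP-hard to distinguish $I(X_1{:}X_2;Y)=0$ from $I(X_1{:}X_2;Y)=\min_kI(X_k;Y)>0$, even for binary $X_1$.*

*Proof.* The alphabet of $X_2$ is $E\cup\{\star,\diamond\}$. Each outcome $y$ receives a nonnegative integer vector $c_y$ on this alphabet, and we write $c_J=\sum_{y\in J}c_y$.

There are $n+2$ *light* outcomes, whose vectors are the indicators of $C_1,\dots,C_n,\{\star\},\{\diamond\}$. Let $a$ be the indicator of $E\cup\{\star\}$, and let $b$ be the sum of the light vectors minus $a$. An exact cover exists if and only if $c_J=a$ for some set $J$ of light outcomes.

With $\Lambda=n^2+1$, add two *heavy* outcomes $\alpha,\beta$ with vectors $c_\alpha=\Lambda^2a$ and $c_\beta=\Lambda b$. Let $M$ be the sum of all entries of all the vectors, and set

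$$
p(y,x_2)=\frac{c_y(x_2)}M,\qquad P(X_1=1\mid y)=\frac12+\eta\,\tau_y,\qquad\eta=\frac1{10M^2}.
$$

Here $\tau_\alpha=1+\Lambda^{-2}$, $\tau_\beta=1+\Lambda^{-1}$, and $\tau_y=0$ for light $y$. In particular $I(X_1;Y)>0$.

*Suppose that $c_J=a$.* Let $J'$ consist of the other light outcomes, so that $c_{J'}=b$. Split the root into $J\cup\{\alpha\}$ and $J'\cup\{\beta\}$. The conditional mean of $\tau_Y$ is 1 on both parts, so this split is independent of $X_1$. Next split $\alpha$ from $J$ and $\beta$ from $J'$. These splits are independent of $X_2$. All remaining splits are independent of $X_1$, so the tree has cost zero.

*Suppose that there is no exact cover.* Consider a binary split of a set $S$ that contains a heavy outcome. We claim that its two parts give different laws of $X_2$.

Otherwise their vectors are proportional, and all their $2\times2$ minors vanish. Each minor is a polynomial in $\Lambda$ whose coefficients are minors formed from $a$, $b$ and sums of light vectors. These coefficients are integers of magnitude at most $n^2<\Lambda$, so they all vanish. There are two cases.

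- If $\alpha$ and $\beta$ lie in different parts, then $a$ is proportional to $b$. The coordinates $\star$ and $\diamond$ rule this out.
- Otherwise one part is a nonempty light set $J$, and $c_J$ is proportional to $a$ or to $b$. The coordinate $\star$ or $\diamond$ forces $c_J=a$ or $c_J=b$. Then $J$ or its light complement gives an exact cover.

This proves the claim.

The two laws have denominators at most $M$, so their total variation distance is at least $M^{-2}$. Let $\theta$ and $1-\theta$ be the conditional probabilities of the parts. Pinsker's inequality and the bound of relative entropy by $\chi^2$ give, in nats,

$$
I(X_2;V_S\mid S)\ge2\theta(1-\theta)M^{-4},\qquad I(X_1;V_S\mid S)\le5\,\theta(1-\theta)(2\eta)^2.
$$

The second bound uses $0\le\tau_y\le2$ and $\operatorname{Var}(X_1\mid S)\ge1/5$. Thus $X_1$ attains the minimum at this split. It also does so at splits of light sets, where its term is zero. Every binary tree therefore costs $I(X_1;Y)$, which equals $\min_kI(X_k;Y)$ by Equation (5). ∎

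### A.4 Vanishing of the multiple information

**Theorem 5 (Three variables).** *Deciding whether $I(X_1;X_2;X_3)=0$ is NP-complete, even for ternary $X_2$.*

*Proof.* A binary tree of cost zero is a certificate, because independence can be checked in rational arithmetic.

For hardness, we first restate Exact Cover as a weighted orientation problem, of a kind known to be hard [11]. Take a vertex for each set $C_j$, a vertex for each $e\in E$, and a hub $o$. Join $C_j$ to each of its elements by an edge of weight 1, and to $o$ by an edge of weight $|C_j|$. Prescribe the incoming weights

$$
d(C_j)=|C_j|,\qquad d(e)=1,\qquad d(o)=\textstyle\sum_j|C_j|-|E|.
$$

To meet its demand, $C_j$ must direct all its element edges the same way and its hub edge the opposite way. Hence a valid orientation exists if and only if there is an exact cover. Let $d'\ge0$ be the weighted degree minus $d$. Both $d$ and $d'$ sum to the total edge weight, which we call $q-1$.

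The values of $X_1$, called rows, are the vertices and three new symbols $r_0,r_1,r_2$. The values of $X_2$, called columns, are $0,1,2$. Define the rank-one matrices

$$
N=(d+\mathbf 1_{r_0})\otimes(1,q,0),\qquad N'=(d'+\mathbf 1_{r_1}+\mathbf 1_{r_2})\otimes(1,0,q-1).
$$

The entries of each sum to $q(q+1)$.

For each edge $g=\{r,r'\}$, create outcomes $(r,0,g)$ and $(r',0,g)$, both with the weight of $g$. These account for the entries of $N+N'$ in column 0 and the vertex rows. The remaining entries of $N$ and of $N'$ have equal totals and occupy disjoint positions. Cut them into outcomes of weight 1, pair those of $N$ with those of $N'$, and give each pair its own value of $X_3$.

After normalization, $(X_1,X_2)$ has law proportional to $N+N'$. Every value of $X_3$ belongs to exactly two outcomes, of equal weight.

Consider the root split of a binary tree of cost zero. If it were independent of $X_1$, one part would contain the same fraction $\theta\in(0,1)$ of every row. Rows $r_0$ and $r_1$ have weights $q+1$ and $q$, so $\theta(q+1)$ and $\theta q$ would both be integers. This is impossible. Columns 1 and 2 have weights $q^2$ and $q^2-1$, which excludes $X_2$ in the same way. The split is thus independent of $X_3$, which means exactly that it separates every pair.

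On either half $S$ of such a split, $X_3$ determines $Y$ and can be dropped from the minimum in Equation (3). By Equation (4), a subtree with root $S$ costs at least $p(S)I(X_1;X_2\mid S)$. Splitting first according to $X_1$ attains this bound. The multiple information is therefore zero if and only if the pairs can be separated so that both halves have rank-one weight matrices $R$ and $R'$.

A valid orientation gives such halves, with $R=N$ and $R'=N'$: put the head of each edge, and the unit outcomes of $N$, in the first half.

Conversely, suppose that $R+R'=N+N'$ with $R,R'$ nonnegative of rank one. The sum is positive at $(r_0,1)$ and $(r_1,2)$, and zero at $(r_0,2)$ and $(r_1,1)$. Say $R(r_0,1)>0$. Then $R$ vanishes on column 2, so $R'(r_1,2)>0$. It follows that $R'$ vanishes on row $r_0$ and on column 1. Thus $R$ agrees with $N$ on that row and that column, and so $R=N$. Directing each edge toward its endpoint in the half $R$ gives a valid orientation. ∎

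### A.5 Rebuilding a descriptor

**Theorem 6 (Passing through a prescribed scale).** *Let $Y$ be uniform, let $1\le T<m$, and put $r=\lceil\log(m/T)\rceil$. For any two sources, there is a tree of cost at most*

$$
I(X_1{:}X_2;Y)+3\log(2r)
$$

*in which some nodes, called cells, partition $\mathbb Y$ into at most $6m/T$ sets, each of size at most $T$.*

*Proof.* Take an optimal binary tree. Label each split with the index $\kappa\in\{1,2\}$ of a source that attains the minimum. The *charge* of a labeled tree is the sum of the terms $\partial\phi_{X_\kappa}$ selected by its labels. It is an upper bound on the cost.

Call a node *large* if it has more than $T$ elements, and *small* otherwise. Let $S(y)$ be the last large node containing $y$. Define $J(y)=(j,\kappa)$, where $2^jT<|S(y)|\le2^{j+1}T$ and $\kappa$ is the label of $S(y)$. Then $H(J)\le\log(2r)$.

*Step 1.* Build a new tree whose root is split according to $J$, at charge at most $H(J)$. Below each class of $J$, place the old tree restricted to that class. Omit empty sets and trivial splits, and keep the labels. The splits that come from an old node $S$ with label $\kappa$ have total charge

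$$
p(S)\,I(X_\kappa;V_S\mid J,S)\le p(S)\,I(X_\kappa;V_S\mid S)+p(S)\,I(J;V_S\mid X_\kappa,S).
$$

For fixed $\kappa$, the last term is nonnegative, and its sum over all old internal nodes telescopes to $H(J\mid X_\kappa)$. There are two labels, so the new charge exceeds the old by at most $3H(J)$.

*Step 2.* Fix $j$. A node with size in $(2^jT,2^{j+1}T]$ has at most one child in that range. The old nodes in that range therefore form descending paths. The top nodes of these paths are disjoint sets, so there are at most $m/(2^jT)$ paths.

For a path with top $R$ and a label $\kappa$, call $G=R\cap J^{-1}(j,\kappa)$ a *group* if it is nonempty. The groups are nodes of the new tree and partition $\mathbb Y$. Their number is at most $2\sum_{j\ge0}m/(2^jT)=4m/T$.

The group $G$ is the union of the small children of those nodes of the path that have label $\kappa$. Call these children its *pieces*. A node of the path with the other label does not split $G$, because all its elements in $G$ pass to the next node of the path. So the new tree divides $G$ into its pieces using only the label $\kappa$, at total charge

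$$
\phi_{X_\kappa}(G)-\sum_{\text{pieces }D}\phi_{X_\kappa}(D).
$$

Starting from the pieces, repeatedly merge two sets of size at most $T/2$. The resulting cells have size at most $T$, and at most one of them has size at most $T/2$. Now divide $G$ first into these cells and then into its pieces, always with label $\kappa$. By telescoping, the charge is unchanged. In total there are at most $2m/T+4m/T$ cells. ∎

The redundancy of [3] is the maximum of $I(X_1;Y)+I(X_2;Y)-I(X_1,X_2;Y)$ over joint laws with the given marginals of $(X_1,Y)$ and $(X_2,Y)$.

**Corollary 6.1.** *For every odd prime $q$ there are two sources, with $m=q^2$, whose redundancy in the sense of [3] is zero, while $I(X_1{:}X_2;Y)=\frac12\log m-O(\log\log m)$.*

*Proof.* Let $Y$ be uniform on $\mathbb F_q^2$. Divide the $q+1$ directions into two equal classes. Let $X_k$ be the line through $Y$ in a uniformly random direction from class $k$. Then $I(X_k;Y)=\log q$. Under every coupling the two lines determine $Y$, so the redundancy of [3] is zero.

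Apply Theorem 6 with $T=q$, and let $\Gamma$ be the cell containing $Y$. Then $H(Y\mid\Gamma)\ge\log(q/6)$. Any point other than $Y$ lies on $X_k$ with probability at most $2/(q+1)$, so Jensen's inequality gives $H(Y\mid X_k,\Gamma)\le\log3$. By Equation (4), the splits within the cells cost at least $\log(q/6)-2\log3$. Equation (5) gives the matching upper bound $\log q$. ∎

### A.6 Large additive errors

We use two published results.

First, there is a constant $\gamma>0$ for which it is NP-hard to distinguish 3-colorable graphs from *$\gamma$-far* graphs [12]. A graph is $\gamma$-far if every 3-coloring leaves at least a fraction $\gamma$ of its edges monochromatic.

Second, the $t$-fold parallel repetition of a projection game of value at most $1-\epsilon$ has value at most $(1-\epsilon^2/16)^t$. This is Rao's form of Raz's theorem, as stated in [13, Corollary 1.2].

In our game, the first prover receives a uniformly random edge and assigns distinct colors to its endpoints. The second receives a uniformly random endpoint of that edge and assigns it a color. They win if they agree. This is a projection game, and on a $\gamma$-far graph its value is at most $1-\gamma/2$. The repeated game then has value at most $2^{-c_0t}$, for an absolute constant $c_0>0$.

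**Theorem 7 (Gap construction).** *There are constants $c_1>0$ and $t_0$ with the following property. Given a graph with $n$ edges and an integer $t\ge t_0$, one can construct in time $m^{O(1)}$ two sources and a uniform target with $m=(6n)^t$ outcomes, together with an explicit Shannon mutual information $\beta$, such that*

1. *$I(X_1{:}X_2;Y)\le(\beta+1)/2$ if the graph is 3-colorable;*
2. *$I(X_1{:}X_2;Y)\ge(\beta+1)/2+c_1t$ if the graph is $\gamma$-far.*

*Proof.* Fix an order on the endpoints of each edge. Let $U$ be a uniform $t$-tuple of edges. Let $C$ be an independent uniform $t$-tuple of ordered pairs of distinct colors. The target is $Y=(U,C)$.

Choose one endpoint of each edge of $U$, uniformly and independently. Let $W$ be the tuple of chosen vertices, let $B$ be the tuple of colors that $C$ gives them, and put $A=(W,B)$. Define $\beta=I(U;W)$. Since $B$ is independent of $(U,W)$, we also have $I(A;U)=\beta$.

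Put $T=n^t$. Take a family of $O(m^2)$ maps $\mathbb Y\to\{1,\dots,T\}$ under which any two distinct points collide with probability at most $1/T$ [14]. Draw $h$ uniformly from this family, independently of everything else, and put $Z=(h,h(Y))$. Jensen's inequality gives

$$
H(Y\mid Z,S)\le\log(1+|S|/T)\le1\qquad\text{whenever }|S|\le T. \tag{8}
$$

Using two further independent fair coins and disjoint output alphabets, let $X_1$ be either $A$ or an erasure symbol, and let $X_2$ be either $U$ or $Z$. Twice the cost of a tree is then

$$
\sum_S\min\big\{\partial\phi_A(S),\ \partial\phi_U(S)+\partial\phi_Z(S)\big\}. \tag{9}
$$

*Part 1.* Let $\sigma$ be a proper coloring. For each $i$, exactly one permutation $\Pi_i$ of the colors sends the pair $\sigma(U_i)$ to $C_i$. The tuple $\Pi$ is a function of $Y$ and is independent of $U$. Each of its classes has $T$ elements.

Split the root according to $\Pi$, and then split each class into singletons. By Equation (8), the root contributes to Equation (9) at most

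$$
I(U;\Pi)+I(Z;\Pi)=I(Z;Y)-I(Z;Y\mid\Pi)\le\log T-(\log T-1)=1.
$$

Given $\Pi$, the variable $B$ is a function of $W$. The other splits therefore contribute at most $I(A;Y\mid\Pi)=\beta$.

*Part 2.* Take the tree of Theorem 6, and let $\Gamma$ be the cell containing $Y$. Write the value of Equation (9) for this tree as $\beta+x$. Since $m/T=6^t$,

$$
2\,I(X_1{:}X_2;Y)\ge\beta+x-6\log(6t),\qquad H(\Gamma)\le H(C)+\log6. \tag{10}
$$

Apply Equation (4) with the pair $(A,Z)$ to the splits within the cells. By Equation (8), they contribute to Equation (9) at least

$$
I(A;Z\mid\Gamma)=I(A;Y\mid\Gamma)-I(A;Y\mid Z,\Gamma)\ge I(A;Y\mid\Gamma)-1.
$$

The splits above the cells contribute at least 0. By Equation (4) with the pair $(A,U)$, they also contribute at least $\beta-I(A;U\mid\Gamma)$. These two alternatives give, respectively,

$$
I(A;Y\mid\Gamma)\le\beta+x+1,\qquad I(A;Y\mid U,\Gamma)\le x+1. \tag{11}
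$$

We first bound what the cell reveals about the question. Since $W$ is independent of $Y$ given $U$, we have $I(A;Y\mid U,\Gamma)=H(B\mid W,U,\Gamma)$. The colors at a choice of endpoints and at the opposite choice together determine $C$. Subadditivity and averaging over the choices give

$$
H(C\mid U,\Gamma)\le2H(B\mid W,U,\Gamma)\le2(x+1).
$$

Since $\Gamma$ is a function of $(U,C)$, Equation (10) yields

$$
I(U;\Gamma)=H(\Gamma)-H(C)+H(C\mid U,\Gamma)\le\log6+2(x+1). \tag{12}
$$

We next bound the uncertainty of the second prover's answer. The chain rule gives

$$
I(A;Y\mid\Gamma)=\beta-I(W;\Gamma)+H(B\mid W,\Gamma),
$$

and data processing gives $I(W;\Gamma)\le I(U;\Gamma)$. By Equation (11), $H(B\mid W,\Gamma)\le x+1+I(U;\Gamma)$. Together with Equation (12), this shows that

$$
I(U;\Gamma)+H(B\mid W,\Gamma)\le5x+11. \tag{13}
$$

Finally, we turn a cell $S$ into a strategy. Let $\rho(b\mid w)=P(B=b\mid W=w,S)$, with $\rho(\cdot\mid w)$ arbitrary when $w$ has conditional probability zero. Define

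$$
s(u)=\max_c\ \mathbb E\big[\rho(B\mid W)\,\big|\,U=u,\ C=c\big].
$$

Suppose that the second prover samples an answer from $\rho$ and the first answers with a maximizing $c$. They win the repeated game with probability $\sum_u\mu(u)s(u)$, where $\mu$ is the uniform law of $U$. This sum is therefore at most $2^{-c_0t}$.

Let $\nu$ be the law of $U$ given $S$. Two applications of Jensen's inequality give

$$
-H(B\mid W,S)-D(\nu\|\mu)\ \le\ \mathbb E_\nu\log\frac{s(U)\mu(U)}{\nu(U)}\ \le\ \log\sum_u\mu(u)s(u)\ \le\ -c_0t.
$$

Averaging over the cells shows that the left side of Equation (13) is at least $c_0t$. By Equation (10),

$$
2\,I(X_1{:}X_2;Y)\ge\beta+\frac{c_0t-11}5-6\log(6t).
$$

Part 2 follows with $c_1=c_0/20$ once $t$ is large enough. ∎

**Corollary 7.1.** *For two sources and a uniform target, no polynomial-time algorithm approximates $I(X_1{:}X_2;Y)$ within*

1. *a constant, under (H1);*
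2. *$(\log m)^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, unless every problem in NP can be solved in time $2^{(\log n)^{O(1)}}$;*
3. *$c\log m/\log\log m$, under (H2), where $c>0$ depends only on the constant in (H2).*

*Proof.* On the instances of Theorem 7, a polynomial-time estimate with error at most $c_1t/3$ distinguishes 3-colorable graphs from $\gamma$-far graphs in time $m^{O(1)}$. Here $\log m=t\log(6n)$.

For the first statement, take $t$ to be a large constant. For the second, take $t=\lceil(\log 6n)^{1/\varepsilon}\rceil$, so that $(\log m)^{1-\varepsilon}=o(t)$.

For the third, note that 3-SAT reduces to the coloring problem in polynomial time. Hence (H2) gives a constant $\delta'>0$ such that the coloring problem cannot be solved in time $2^{O(n^{\delta'})}$. Take $t=\lceil n^{\delta'/2}\rceil$. Then $m^{O(1)}=2^{o(n^{\delta'})}$ and $\log\log m\ge\frac{\delta'}2\log n$. For large $n$ it follows that $t\ge\frac{\delta'}4\log m/\log\log m$, so $c=c_1\delta'/12$ suffices. ∎
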